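# A short proof and a tight bound for quantum exact learning of sparse functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arunachalam, Chakraborty, Lee, Paraashar and de Wolf (Quantum, 2021) proved that $O(k^{1.5}(\log k)^2)$ uniform quantum examples suffice to exactly learn a $k$-Fourier-sparse Boolean function. We give a short, self-contained proof of this theorem, with the slightly better bound $O((k\log k)^{1.5})$. It needs neither a bound on the Fourier dimension nor a classical sparse-recovery theorem. We then refine the argument to obtain the optimal bound $O(k\log k)$. The best previous bound was $O(k(\log k)^2/\log\log k)$ (Ye, 2026).

## 1 Introduction

### 1.1 Quantum learning theory

A basic question in quantum learning theory is how much data a learner can save if its examples arrive in superposition. In the model of Bshouty and Jackson [4], a *uniform quantum example* for an unknown target concept $c:\{0,1\}^n\to\{-1,1\}$ is the state
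$$
\frac{1}{\sqrt{2^n}}\sum_{x\in\{0,1\}^n}|x,c(x)\rangle .
$$
Measuring it in the computational basis gives a uniform classical example $(x,c(x))$. Measuring it in the Hadamard basis gives, half of the time, a *Fourier-sample*: a string $S$ drawn with probability $\widehat c(S)^2$. An *exact* learner must output $c$ itself with probability at least $2/3$. We count only examples, not running time.

### 1.2 Exact learning of sparse functions

Suppose $c$ has at most $k$ non-zero Fourier coefficients. Haviv and Regev [8] showed that $O(nk\log k)$ classical examples suffice to learn $c$, and that $\Omega(k(n-\log k))$ are needed. Arunachalam, Chakraborty, Lee, Paraashar and de Wolf [2] showed that quantum examples remove the dependence on $n$: $O(k^{1.5}(\log k)^2)$ of them suffice. This is the theorem we reprove. (Their paper also has an independent result on membership queries, which we do not treat.)

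We know of two earlier proofs. Both first confine the Fourier support of $c$ to a known set and then call a classical recovery theorem.

* The proof in [2] learns the span of the support, bounds its dimension by Sanyal's theorem [11], and runs the Haviv–Regev learner on that span.
* Ye [12] reached $O(k(\log k)^2/\log\log k)$, confirming the conjecture of [2] that $k\cdot\mathrm{polylog}(k)$ examples suffice. That proof uses the multilinear extension of majority to place the support inside an iterated sumset of Fourier-samples, and then applies the compressed-sensing theorem of Candès and Plan [5].

### 1.3 A short proof and a tight bound

Our learner does not look for the support. It rests on the following observation:

> After $O(k\log k)$ Fourier-samples, the only information still missing about $c$ is the *signs* of the sampled coefficients.

Indeed, with high probability $c$ is the most likely concept among those with the correct signs. The learner therefore keeps one candidate for each sign pattern, and tests the candidates on classical examples. By Cauchy–Schwarz, a candidate with many wrong signs is far from $c$, and a union bound finishes the proof. This argument is in Section 3.1. The three standard facts it uses are proved in a few lines each in Section 2.

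Section 3.2 is not needed for the theorem of [2]. There we add noise to the signs and obtain $O(k\log k)$, which matches the lower bound of [2]. To our knowledge this upper bound is new.

Several ingredients come from earlier work. The unbiased estimator $P$ in Lemma 4 appears in Ye's proof [12, Section 3.1], and is a relative of the sampling argument of Bruck and Smolensky [3]. Pairing $c-g$ with a polynomial that has the sign of $c$ is the idea behind Chow's theorem [6]. Weighing the number of candidates against their distance from the target follows Haviv and Regev [8]. Section 3.2 also uses symmetrization and contraction [9, 10] and the packing argument of coding theory. Our contribution is the reduction to sign patterns by maximum likelihood.

## 2 Preliminaries

**Notation.** Our concept class is
$$
\mathcal C=\{f:\{0,1\}^n\to\{-1,1\}\ :\ \widehat f(S)\neq0\text{ for at most }k\text{ strings }S\}.
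$$
The class grows with $k$, so we may assume that $k\ge2$ is a power of $2$. We write $d(f,g)=\Pr_x[f(x)\ne g(x)]$, where $x$ is uniform in $\{0,1\}^n$.

**Fourier analysis on the Boolean cube.** Let $\chi_S(x)=(-1)^{S\cdot x}$ and $\widehat f(S)=\mathbb E_x[f(x)\chi_S(x)]$, so that $f=\sum_S\widehat f(S)\chi_S$. For $f,g\in\mathcal C$, Parseval's identity gives
$$
\sum_S\widehat f(S)^2=1,\qquad \sum_S\big(\widehat f(S)-\widehat g(S)\big)^2=4\,d(f,g).\tag{1}
$$
The first lemma is a weak form of the granularity theorem of Gopalan et al. [7].

**Lemma 1.** *The Fourier coefficients of every $f\in\mathcal C$ are integer multiples of $1/k$. Distinct $f,g\in\mathcal C$ satisfy $d(f,g)\ge 1/(2k)$.*

*Proof.* Let $k=2^j$ and $\widehat f(S)\ne0$. For $U\neq S$, a uniformly random $B\in\mathbb F_2^{n\times j}$ has $B^{\mathsf T}(U\oplus S)=0$ with probability $1/k$. So some $B$ avoids this event for all of the at most $k-1$ strings $U\ne S$ with $\widehat f(U)\ne0$. Average $f\chi_S=\sum_U\widehat f(U)\chi_{U\oplus S}$ over the points $Bz$, $z\in\{0,1\}^j$. All terms with $U\ne S$ vanish, so $\widehat f(S)$ is an average of $k$ signs.

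If $f\ne g$, then some $S$ has $1/k\le|\widehat f(S)-\widehat g(S)|\le\mathbb E_x|f(x)-g(x)|=2d(f,g)$. ∎

**Lemma 2 (Fourier sampling).** *Except with probability at most $1/m$, one obtains $m$ independent Fourier-samples of $c$ from $4m$ uniform quantum examples.*

*Proof.* Encode the labels $1,-1$ as the bits $0,1$ and apply a Hadamard gate to every qubit of an example. The result is $\frac1{\sqrt2}\big(|0^n,0\rangle+\sum_S\widehat c(S)|S,1\rangle\big)$. Measure it, and keep $S$ if the last bit is $1$. The number of strings kept has mean $2m$ and variance $m$, so Chebyshev's inequality gives the claim. ∎

**A tail bound.** We use the following simple case of Bernstein's inequality.

**Lemma 3.** *Let $Y_1,\dots,Y_m$ be i.i.d. with mean $\mu$, $|Y_i|\le k$ and $\mathbb E[Y_i^2]\le k$. For $0<a\le1$,*
$$
\Pr\Big[\frac1m\sum_iY_i\le\mu-a\Big]\le e^{-a^2m/(4k)}.
$$

*Proof.* Let $\lambda=a/(2k)$. Since $e^z\le1+z+z^2$ for $|z|\le1$, we have $\mathbb E[e^{-\lambda Y_i}]\le e^{-\lambda\mu+\lambda^2k}$. Markov's inequality for $e^{-\lambda\sum_iY_i}$ bounds the probability by $e^{m(\lambda^2k-\lambda a)}=e^{-a^2m/(4k)}$. ∎

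## 3 Exact learning of $k$-Fourier-sparse functions

The upper and lower bounds of Arunachalam et al. are as follows. We use neither in our proofs.

**Theorem 1 ([2, Theorems 4 and 5]).** *For all $n$ and $k\le2^n$, the class $\mathcal C$ can be exactly learned from $O(k^{1.5}(\log k)^2)$ uniform quantum examples. If $k\le2^{\alpha n}$ for a constant $\alpha<1$, then $\Omega(k\log k)$ are necessary.*

In Section 3.1 we prove the upper bound in a slightly stronger form.

**Theorem 2.** *For all $n$ and $k\le2^n$, the class $\mathcal C$ can be exactly learned, with probability at least $2/3$, from $O((k\log k)^{1.5})$ uniform quantum examples.*

In Section 3.2 we close the remaining gap.

**Theorem 3.** *For all $n$ and $k\le2^n$, the class $\mathcal C$ can be exactly learned, with probability at least $2/3$, from $O(k\log k)$ uniform quantum examples.*

Ye [12, Appendix A] observed that the quantum coupon collector bound [1] extends the $\Omega(k\log k)$ lower bound to all $k\le 2^n$. So Theorem 3 is tight in the whole range.

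Throughout, $c\in\mathcal C$ is the target and $S_1,\dots,S_m$ are independent Fourier-samples of $c$. For every $x$ they satisfy
$$
\mathbb E\left[\frac{\chi_{S_i}(x)}{\widehat c(S_i)}\right]=c(x),\qquad
\mathbb E\left[\frac1{\widehat c(S_i)^2}\right]\le k,\qquad
\frac1{|\widehat c(S_i)|}\le k.\tag{2}
$$
The first expectation is the Fourier expansion of $c$, the second counts its non-zero coefficients, and the last bound is Lemma 1.

### 3.1 A short proof of the upper bound

Let $m=\lceil32k\ln(10k)\rceil$ and $M=\lceil8k\sqrt m\,\ln(10k)\rceil$. The learner has two phases.

1. Obtain $S_1,\dots,S_m$, and let $T$ be the set of distinct strings among them. Define the *likelihood* of $g\in\mathcal C$ as $\prod_i\widehat g(S_i)^2$. Group the concepts of non-zero likelihood by their *sign pattern* $(\operatorname{sign}\widehat g(S))_{S\in T}$. From each group keep one concept of largest likelihood, and call it a *candidate*.
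2. Obtain $M$ uniform classical examples, and output a candidate that agrees with all of them, if there is one.

This uses $4m+M=O((k\log k)^{1.5})$ quantum examples.

#### 3.1.1 Phase 1: Learning the function up to signs

**Lemma 4.** *With probability at least $0.94$, the target $c$ is a candidate.*

*Proof.* Consider the function
$$
P(x)=\frac1m\sum_{i=1}^m\frac{\chi_{S_i}(x)}{\widehat c(S_i)},
$$
which is used only in the analysis. Let $\beta$ be the fraction of inputs $x$ with $c(x)P(x)\le1/2$. For fixed $x$, Eq. (2) lets us apply Lemma 3 to $c(x)P(x)$ with $\mu=1$ and $a=1/2$. Hence $\mathbb E[\beta]\le e^{-m/(16k)}\le1/(100k^2)$. By Markov's inequality, $\beta<1/(6k^2)$ with probability at least $0.94$. Assume this holds.

Let $g\in\mathcal C\setminus\{c\}$ and $t_i=\widehat g(S_i)/\widehat c(S_i)$. The function $c-g$ equals $2c$ on a $d(c,g)$-fraction of the inputs and vanishes elsewhere. Also $cP>1/2$ outside a $\beta$-fraction of the inputs, and $cP\ge-k$ everywhere. Therefore
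$$
1-\frac1m\sum_it_i=\mathbb E_x\big[(c(x)-g(x))P(x)\big]\ \ge\ d(c,g)-(2k+1)\beta\ >\ 0,
$$
where the last step uses $d(c,g)\ge1/(2k)$.

If $g$ is in the same group as $c$, then the $t_i$ are positive, and we have just shown that their average is below $1$. By the AM–GM inequality $\prod_it_i<1$, so $g$ has smaller likelihood than $c$. ∎

#### 3.1.2 Phase 2: Learning the signs

Let $N(g)$ be the number of $S\in T$ for which $\widehat g(S)$ and $\widehat c(S)$ have opposite signs.

**Lemma 5.** *With probability at least $7/8$, every $g\in\mathcal C\setminus\{c\}$ satisfies $N(g)\le8k\sqrt m\cdot d(c,g)$.*

*Proof.* Let $W=\sum_{S\in T}1/\widehat c(S)^2$. By Eq. (2), $\mathbb E[W]\le km$, so $W\le8km$ with probability at least $7/8$. Opposite signs at $S$ imply $|\widehat c(S)-\widehat g(S)|\ge|\widehat c(S)|$. Using Cauchy–Schwarz, Eq. (1), and finally $1\le2k\,d(c,g)$, we get
$$
N(g)\le\sum_{S\in T}\frac{|\widehat c(S)-\widehat g(S)|}{|\widehat c(S)|}\le\sqrt{4\,d(c,g)\,W}\le8k\sqrt m\cdot d(c,g).\qquad∎
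$$

*Proof of Theorem 2.* Fix Fourier-samples for which the conclusions of Lemmas 4 and 5 hold. Then $c$ is a candidate, and it passes Phase 2. Every other candidate $g$ has $N(g)\ge1$, and passes with probability
$$
(1-d(c,g))^M\le e^{-M\,d(c,g)}\le(10k)^{-N(g)}.
$$
Distinct candidates have distinct sign patterns and $|T|\le k$, so at most $k^j$ candidates have $N(g)=j$. The probability that some wrong candidate passes is thus at most $\sum_{j\ge1}10^{-j}=1/9$. Including the failure probability from Lemma 2, the total error is at most $1/m+0.06+1/8+1/9<1/3$. ∎

### 3.2 A tight upper bound

To prove Theorem 3 we make two changes. We keep only candidates that can be recovered from *noisy* signs, and we replace Cauchy–Schwarz by a uniform deviation bound.

Now let $m=\lceil Kk\log k\rceil$ for a sufficiently large absolute constant $K$, and write $t_i(g)=\widehat g(S_i)/\widehat c(S_i)$. Let $e_1,\dots,e_m\in\{-1,1\}$ be independent of each other and of the $S_i$, with $\Pr[e_i=1]=4/5$.

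**Lemma 6.** *Let $\varphi:\{-1,1\}\times\mathbb R\to\mathbb R$ be $2$-Lipschitz in its second argument, with $\varphi(1,1)=\varphi(-1,1)$. Put $X_i(g)=\varphi(e_i,t_i(g))$. With probability at least $0.99$, every $g\in\mathcal C\setminus\{c\}$ satisfies*
$$
\frac1m\sum_iX_i(g)<\mathbb E[X_1(g)]+\frac{d(c,g)}5 .
$$

We first derive the theorem from this lemma, and prove the lemma in Section 3.2.2.

#### 3.2.1 Proof of Theorem 3

The learner obtains $S_1,\dots,S_m$. For each $b\in\{-1,1\}^m$ it finds the concept $g\in\mathcal C$ maximizing the *score*
$$
\prod_{i=1}^m\big(3|\widehat g(S_i)|+b_i\,\widehat g(S_i)\big),
$$
with ties broken by a fixed order. Let $B_g$ be the set of those $b$ for which the maximizer is $g$. These sets are disjoint.

For $g$ of non-zero likelihood, let $\nu_g$ be the distribution of the noisy sign vector $(e_i\cdot\operatorname{sign}\widehat g(S_i))_{i=1}^m$, with the $S_i$ held fixed. Now call such a $g$ a *candidate* if $\nu_g(B_g)\ge1/2$. The learner can compute the candidates from $S_1,\dots,S_m$ alone. It then obtains $8m$ classical examples and outputs a candidate that agrees with all of them, if there is one. This uses $12m=O(k\log k)$ quantum examples in total.

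**Claim 1.** *With probability at least $0.98$, the target $c$ is a candidate.*

*Proof.* Let $b_i=e_i\cdot\operatorname{sign}\widehat c(S_i)$. The score of $g$ divided by the score of $c$ is $\prod_i\varphi(e_i,t_i(g))$, where
$$
\varphi(e,t)=\frac{3|t|+et}{3+e}\ \ge 0.
$$
This $\varphi$ satisfies the hypotheses of Lemma 6, and $\mathbb E[\varphi(e_1,t)]=(9|t|+t)/10$ for fixed $t$. Eq. (1) gives $\sum_S\widehat c(S)\widehat g(S)=1-2d(c,g)$, so by Cauchy–Schwarz
$$
\mathbb E[X_1(g)]=\frac9{10}\sum_S|\widehat c(S)\widehat g(S)|+\frac1{10}\sum_S\widehat c(S)\widehat g(S)\le1-\frac{d(c,g)}5 .
$$
By Lemma 6, with probability at least $0.99$ every $g\ne c$ has $\frac1m\sum_iX_i(g)<1$. In that case $\prod_iX_i(g)<1$ by AM–GM, so $b\in B_c$. Thus $\mathbb E[1-\nu_c(B_c)]\le0.01$, and Markov's inequality gives the claim. ∎

**Claim 2.** *With probability at least $0.99$,*
$$
\sum_{g\text{ a candidate}}\exp(-7m\,d(c,g))\le2 .
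$$

*Proof.* Apply Lemma 6 to $\varphi(e,t)=\max(1-2t,0)$, which does not depend on $e$. Since $\varphi(e,t)\le(1-t)^2$, Eq. (1) gives $\mathbb E[X_1(g)]\le4d(c,g)$. Also $\varphi(e,t)\ge1$ when $t\le0$. So with probability at least $0.99$, every $g\in\mathcal C$ has at most $5m\,d(c,g)$ indices $i$ with $t_i(g)\le0$. Assume this holds.

For a candidate $g$, the product distributions $\nu_c$ and $\nu_g$ differ only at those indices, and by a factor of at most $4$ at each. Hence
$$
\nu_c(B_g)\ge4^{-5m\,d(c,g)}\,\nu_g(B_g)\ge\tfrac12\exp(-7m\,d(c,g)).
$$
The sets $B_g$ are disjoint, so the left-hand sides sum to at most $1$. ∎

Fix Fourier-samples for which the conclusions of both claims hold. By Claim 2 and $d(c,g)\ge1/(2k)$, the probability that a wrong candidate agrees with all $8m$ classical examples is at most
$$
\sum_{g\ne c\text{ a candidate}}\exp(-8m\,d(c,g))\le2\exp(-m/(2k)).
$$
The total error is at most $1/m+0.02+0.01+2\exp(-m/(2k))$, which is below $1/3$ for large $K$. ∎

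#### 3.2.2 Proof of Lemma 6

We need the contraction principle [9], in the form with an additive term [10].

**Fact 1.** *Let $A,U_1,\dots,U_m,V_1,\dots,V_m$ be real functions on a finite set, with $|U_i(g)-U_i(h)|\le|V_i(g)-V_i(h)|$ for all $i,g,h$. For independent uniform signs $r_1,\dots,r_m$,*
$$
\mathbb E\max_g\Big[A(g)+\sum_ir_iU_i(g)\Big]\le\mathbb E\max_g\Big[A(g)+\sum_ir_iV_i(g)\Big].
$$

*Proof.* We can replace one $U_i$ at a time, fixing the other signs and absorbing their terms into $A$. So assume $m=1$. Twice the left-hand side is
$$
\max_{g,h}\big[A(g)+A(h)+U_1(g)-U_1(h)\big]\le\max_{g,h}\big[A(g)+A(h)+|V_1(g)-V_1(h)|\big].
$$
By the symmetry between $g$ and $h$ we may drop the absolute value, which leaves twice the right-hand side. ∎

*Proof of Lemma 6.* Define
$$
Z=\max_{g\in\mathcal C}\Big[\frac1m\sum_iX_i(g)-\mathbb E[X_1(g)]-\frac{d(c,g)}{10}\Big].
$$
The term $g=c$ is zero, so $Z\ge0$. Since $d(c,g)/10\ge1/(20k)$ for $g\ne c$, it suffices to show that $Z<1/(20k)$ with probability at least $0.99$.

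Define $X_i'$ like $X_i$, from an independent copy of $(S_i,e_i)$, and let $r_1,\dots,r_m$ be independent uniform signs. Then
$$
\begin{aligned}
\mathbb E[Z]&\le\mathbb E\max_g\Big[\frac1m\sum_ir_i\big(X_i(g)-X_i'(g)\big)-\frac{d(c,g)}{10}\Big]\\
&\le2\,\mathbb E\max_g\Big[\frac1m\sum_ir_iX_i(g)-\frac{d(c,g)}{20}\Big]\\
&\le2\,\mathbb E\max_g\Big[\frac2m\sum_ir_i\big(t_i(g)-1\big)-\frac{d(c,g)}{20}\Big].
\end{aligned}
$$
The first line uses Jensen's inequality and the fact that swapping $X_i$ with $X_i'$ preserves the joint distribution. The second splits the maximum into two identically distributed parts. The third is Fact 1, applied with the $(S_i,e_i)$ fixed.

Let $R(x)=\frac1m\sum_ir_i\chi_{S_i}(x)/\widehat c(S_i)$, so that $|R(x)|\le k$. For every $g$, the last bracket equals
$$
2\,\mathbb E_x\big[(g(x)-c(x))R(x)\big]-\frac{d(c,g)}{20}
\le\mathbb E_x\Big[\mathbf 1_{g(x)\ne c(x)}\Big(4|R(x)|-\frac1{20}\Big)\Big]
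\le4k\Pr_x\Big[|R(x)|>\frac1{80}\Big].
$$
The right-hand side no longer depends on $g$. For fixed $x$, Eq. (2) lets us apply Lemma 3 to $R(x)$ and $-R(x)$ with $\mu=0$ and $a=1/80$. This gives $\mathbb E[Z]\le16k\exp(-m/(25600k))$, which is at most $1/(2000k)$ for large $K$. Markov's inequality completes the proof. ∎

## 4 Future work

The quantum sample complexity of $\mathcal C$ is $\Theta(k\log k)$, and it is attained by measuring each example separately in one of two fixed bases. We leave two questions.

* Our learners search through all of $\mathcal C$, whereas Ye's solves a linear program whose size is quasi-polynomial in $k$. Can $O(k\log k)$ examples be combined with running time $\mathrm{poly}(n,k)$?
* Consider the learner that simply outputs the concept of largest likelihood among those consistent with the classical examples. Does it also succeed with $O(k\log k)$ examples?
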